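# Exact Minimax Risk in Supervised Classification of Diffusion Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X=(X_t)_{t\in[0,1]}$ be a homogeneous diffusion whose drift depends on a label $Y\in\{0,1\}$. For coefficients with $k$ derivatives, Cadre (2013) bounded the excess risk of a rule learned from $n$ labelled paths by $Cn^{-k/(2k+1)}$. We find the best possible constant. Over weighted Sobolev balls on the real line, we compute the limit of $n^{k/(2k+1)}$ times the minimax excess risk, as well as its local version around every model. A single rule attains these limits without knowing the smoothness, the radius or any coefficient. The constant is a functional of the local time of the paths on which the two labels are equally likely.

*Index Terms* — Supervised Classification, Diffusion Paths, Exact Minimax Constant, Local Time.

## 1 Introduction

A classification rule is a measurable map $g$ which assigns a label in $\{0,1\}$ to an observation $X$. Its error $L(g)=\mathbb P(g(X)\ne Y)$ is minimized by the Bayes rule $g^\star=\mathbf 1\{\eta>1/2\}$, where $\eta=\mathbb P(Y=1|X)$. Moreover,
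$$L(g)-L(g^\star)=\mathbb E\,|2\eta-1|\,\mathbf 1\{g(X)\ne g^\star(X)\}\tag{1.1}$$
(Devroye et al, 1996, Theorem 2.2). A rule $\hat g$ learned from $n$ independent copies of $(X,Y)$ is judged by its excess risk $\mathcal R(\hat g)=\mathbb EL(\hat g)-L(g^\star)$.

The case where $X$ is a diffusion path was first studied by Cadre (2013). His Theorem 4.3 bounds the excess risk in terms of metric entropy, under an exponential moment condition. For homogeneous diffusions of smoothness $k$, it gives $\mathcal R(\hat g)\le Cn^{-k/(2k+1)}$.

Later work has dealt with the order of this bound. Gadat et al (2020) found the minimax rates, up to logarithms, in the white noise model. For state-dependent drifts, Denis et al (2024) reached the order $n^{-k/(2k+1)}$ with plug-in rules, up to a subpolynomial factor. Ella-Mintsa (2025) proved a lower bound of this order for such rules. He matched it up to a constant for compactly supported drifts and unit diffusion coefficient, and up to a factor $\exp(c\sqrt{\ln n})$ for unbounded drifts. Zhao et al (2026) treat multidimensional diffusions. Faster rates hold on smaller models defined by margin or separation conditions (Denis and Ella-Mintsa, 2025; Ella-Mintsa, 2026; Meng and Reiß, 2026).

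Here we determine the minimax risk itself. On a Sobolev class $\Theta$ of homogeneous models with unbounded coefficients, and with no margin or exponential moment condition, we prove that
$$\inf_{\tilde g}\sup_{\theta\in\Theta}\mathcal R_\theta(\tilde g)=\Big(\sup_{\theta\in\Theta}\Gamma(\theta)+o(1)\Big)\,n^{-k/(2k+1)},$$
where $\Gamma$ is given by (4.3). The number $\Gamma(\theta)$ is the local minimax constant at $\theta$, and one adaptive rule attains it at every $\theta$. To our knowledge, no exact constant was known for classifying diffusions with state-dependent coefficients.

Exact constants for quadratic loss go back to Pinsker (1980); see Dalalyan (2005) for the drift of an ergodic diffusion. From that theory we borrow linear filters, nearly Gaussian priors, the eigenbasis of the Sobolev seminorm (Nussbaum, 1985), localization on small cells (Golubev and Nussbaum, 1990) and the van Trees inequality (Gill and Levit, 1995). Minimizing the empirical error over Girsanov-type scores is the idea of Cadre (2013). Two difficulties are specific to the present problem. The error of the score is only conditionally Gaussian in the limit, with a variance driven by the local time of the path. One also needs anti-concentration for log-likelihood ratios of arbitrary shape and size, which we obtain from a Schrödinger equation with imaginary potential.

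Section 2 describes the model and the paths on which the Bayes rule is undecided. The rule is built in Section 3, and the main theorem is stated in Section 4. Proofs are gathered in Section 5 and in the Appendix.

## 2 Bayes rule and ties for diffusion models

**Model –** We fix a Lipschitz function $\sigma$ with $\inf\sigma>0$, and a law for $X_0$ with finite moments of all orders. Neither is known to the rule. With $Y$, $X_0$ and the Brownian motion $B$ independent, let $\mathbb P(Y=0)=p\in\,]0,1[$ and
$$(M):\qquad \mathrm dX_t=b_Y(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dB_t,\qquad b_i=a+\big(i-\tfrac12\big)\sigma^2r .$$
Thus $a$ is the average of the two drifts and $r=(b_1-b_0)/\sigma^2$. We assume that $b_0,b_1$ are continuous with linear growth, and that $r$ is locally in the Sobolev space $H^1$. We write $\theta=(p,a,r)$, $p_0=p$, $p_1=1-p$ and $X^*=\sup_{t\le1}|X_t|$.

Each equation has a unique weak solution, with law $\mu_i$, and $X$ has law $\mu=p_0\mu_0+p_1\mu_1$. By the Girsanov theorem and localization, these laws are equivalent to the law $P$ of the driftless diffusion $\mathrm dX_t=\sigma(X_t)\mathrm dB_t$.

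**Bayes rule –** Put
$$F(\phi,\psi)=\int_0^1\phi(X_t)\,\mathrm dX_t-\int_0^1\psi(X_t)\,\mathrm dt .$$
As in Cadre (2013, Lemma 2.1), $\ln(\mathrm d\mu_1/\mathrm d\mu_0)=F(r,ar)$. Therefore
$$2\eta-1=\tanh\frac{F(r,ar)-\tau}2,\qquad \tau=\ln\frac p{1-p}.\tag{2.1}$$
We call $\mathcal T=\{\eta=1/2\}$ the set of ties.

**Proposition 2.1.** *If $p\ne1/2$, then $\mathcal T$ is a null set. If $p=1/2$, then $\mathcal T$ coincides almost surely with the event that $X$ never meets the support of $r$.*

**Local time –** Let $\ell_t(x)$ be the jointly continuous local time of $X$, so that $\int_0^t(\phi\sigma^2)(X_u)\mathrm du=\int\phi\,\ell_t\,\mathrm dx$ (Revuz and Yor, 1999, Chapter VI). We set
$$\ell=\ell_1,\qquad q_i(x)=\mathbb E(\ell(x)|Y=i),\qquad \nu=\frac1{p_0q_0}+\frac1{p_1q_1}.$$
Every point is hit before time 1 with positive probability, so $q_i>0$. The quantity $\nu(x)/n$ is the noise level for estimating $r$ near $x$.

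## 3 Bayes rule estimation

We first build a rule $\hat g_{k,A}$ for given integers $k\ge1$ and $A\ge2$. Let
$$m=n^{1/(2k+1)},\qquad \delta=m^{-k}=\sqrt{m/n},\qquad M=\lceil\ln n\rceil,\qquad I=\,]-A,A[ .$$
The last $\lceil n/A\rceil$ observations $(X^l,Y^l)$ form the second subsample, and the other $n_1$ form the first. We denote by $\|\cdot\|_J$ the norm of $\mathbb L^2(J,\mathrm dx)$, and drop $J$ when it is the whole domain.

**Pilot estimate –** Cut $I$ into bins $\Delta$ of length $1/\lceil\sqrt n\rceil$. With sums over the first subsample and $0/0=0$, define on each bin
$$\tilde r=\tilde\beta_1-\tilde\beta_0,\qquad \tilde\beta_i=\frac{\sum_{l:Y^l=i}\int_0^1\mathbf 1_\Delta(X^l_t)\,\mathrm dX^l_t}{\sum_{l:Y^l=i}\int_0^1\mathbf 1_\Delta(X^l_t)\,\mathrm d\langle X^l\rangle_t}.$$

**Filters –** On an interval $C$ of length $h$, the form $\|\phi^{(k)}\|_C^2$ with domain $H^k(C)$ has an orthonormal eigenbasis $(\varphi_{C,j})_{j\ge1}$ in $\mathbb L^2(C)$, with $\varphi_{C,1}$ constant. The eigenvalues are $(d_j/h)^{2k}$, where $d_j\sim\pi j$. The same asymptotics hold with domain $H_0^k(C)$. Both facts follow from the min-max principle, since these domains differ from the periodic one by $k$ dimensions. For continuous $f$ with compact support, we thus have
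$$\frac1b\sum_jf(d_j/b)\to\frac1\pi\int_0^\infty f\qquad(b\to\infty).\tag{3.1}$$

Cut $I$ into open cells $C$ of length $1/M$. For $0<\rho\le1$ and $\omega>0$, let
$$\lambda_\rho(x)=1-\sqrt{1-\rho(1-x^{2k})_+},\qquad T_C^{\rho,\omega}\phi=\sum_{j\ge2}\lambda_\rho\Big(\frac{Md_j}{\omega m}\Big)\langle\phi,\varphi_{C,j}\rangle\varphi_{C,j}.$$
Let $\mathscr V$ be the span of the functions $\mathbf 1_C$ and $T_C^{\rho,\omega}\tilde r$. Here $C$ ranges over the cells, and $\rho,\omega$ range over the fractions with numerator and denominator at most $M$.

**Empirical rule –** Let $\mathscr P_j(N)$ be the space of piecewise polynomials of degree less than $k$ on the partition of $[-j,j]$ with mesh $1/N$. Define
$$\Omega_A=\{X^*<A\},\qquad \mathscr F_A=\mathscr V\times\mathscr P_A(\lceil m/M\rceil),$$
$$\Omega_j=\{j-1\le X^*<j\},\qquad \mathscr F_j=\mathscr P_j(\lceil m\rceil)^2\qquad(j>A).$$
The dimension of $\mathscr F_j$ is at most $D_j$, where $D_A=4AM^5+2Ak\lceil m/M\rceil$ and $D_j=4jk\lceil m\rceil$ for $j>A$.

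Let $\mathscr G_j$ be the set of rules $\mathbf 1\{F(\phi,\psi)>z\}$ with $(\phi,\psi)\in\mathscr F_j$ and $z\in\mathbb R$. On $\Omega_j$, the rule $\hat g_{k,A}$ is an element of $\mathscr G_j$ with the fewest errors on those paths of the second subsample that lie in $\Omega_j$.

To choose $k$ and $A$, set aside $\lceil n/\ln n\rceil$ observations. Build the rules $\hat g_{k,A}$, $k,A\le n$, from the remaining ones, and let $\hat g$ be one with the fewest errors on the observations set aside.

Write $\mathcal E_j(g)$ for the expectation in (1.1) restricted to $\Omega_j$.

**Proposition 3.1.** *There is a universal constant $c$ such that*
$$\mathcal R(\hat g_{k,A})\le\sum_{j\ge A}\Big\{\mathbb E\inf_{g\in\mathscr G_j}\mathcal E_j(g)+c\sqrt{\frac{A\,\mu(\Omega_j)D_j}n}\Big\}.$$
*Moreover, $\mathcal R(\hat g)$ exceeds the smallest excess risk among the rules it selects from by at most $c\ln n/\sqrt n$.*

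**Remark 3.2.** The last assertion holds for any law of $(X,Y)$. If the rule of Cadre (2013) is added to the list, then $\hat g$ also satisfies his Theorem 4.3 wherever that theorem applies, with sample size $n(1-o(1))$ and an extra term $c\ln n/\sqrt n$. Like his rule, ours is not designed to be computationally fast.

## 4 Exact constant for the excess risk

**Assumptions on model (M) –** Fix an integer $k\ge1$ and reals $s\in\,]k-\frac13,k[$, $R>0$, $K\ge2$, $\gamma\ge0$. Let
$$w(x)=(1+|x|)^{-\gamma},\qquad |r|_k^2=\int_{\mathbb R}(r^{(k)})^2w\,\mathrm dx.$$
The set $\Theta$ consists of the $\theta=(p,a,r)$, with $r\in H^k_{loc}$, such that for all $x\in\mathbb R$ and all integers $j\ge1$,
$$|r|_k\le R,\quad \min(p_0,p_1)\ge\frac1K,\quad \max\big(|a|,\sigma^2|r|\big)(x)\le K(1+|x|),\quad \|a\|_{H^s(-j,j)}\le Kj^K.\tag{4.1}$$
It is compact for the convergence of $p$ and the locally uniform convergence of $a$ and $r$. Any model (M) in which $a$ and $r$ are of class $\mathscr C^k$, with polynomially bounded derivatives, belongs to such a set.

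**The constant –** Let $\Upsilon(\rho)=\int_0^1\lambda_\rho^2$, and define $\kappa_k>0$ by
$$\kappa_k^2=(2k+1)\max_{0<\rho\le1}\ (1-\rho)\Big(\frac{\Upsilon(\rho)}{2k\pi\rho}\Big)^{2k/(2k+1)}.\tag{4.2}$$
For $\theta\in\Theta$, put
$$\Gamma(\theta)=\frac{\kappa_k}{\sqrt{8\pi}}\ \sup_e\ \mathbb E_\theta\Big[\mathbf 1_{\mathcal T}\Big(\int_{\mathbb R}\big(e\,\nu^{2k}\big)^{1/(2k+1)}\ell\,\mathrm dx\Big)^{1/2}\Big],\tag{4.3}$$
where the supremum is over the functions $e\ge0$ with $\int ew\le R^2-|r|_k^2$. This is a concave maximization problem. The function $e$ describes how the least favourable perturbation of $r$ spreads the unused Sobolev energy over the line.

**Remark 4.1.** Since $\Upsilon(\rho)\le\rho^2$, the maximum in (4.2) is attained at some $\rho\in\,]0,1[$. The critical filter is therefore not Pinsker's filter $\lambda_1(x)=(1-x^k)_+$. For this $\rho$, let
$$\alpha=\frac{\lambda_\rho}{1-\lambda_\rho},\qquad V_0=\int_0^1\alpha,\qquad U_0=\int_0^1\frac{\alpha^2}{1+\alpha},\qquad E_0=\int_0^1x^{2k}\alpha .$$
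We check in the Appendix that
$$\big(\sqrt{V_0}-\sqrt{U_0}\big)^2=\kappa_k^2\,(\pi^{2k}E_0)^{1/(2k+1)}.\tag{4.4}$$

**Minimax risk –** The rule $\hat g$ depends on none of $k,s,R,K,\gamma,\sigma$. Below, the infima are over all rules $\tilde g$ learned from $n$ observations, including those that know these quantities and the law of $X_0$.

**Theorem 4.2.** *Let $\theta\in\Theta$.*

*(i) For every sequence $\theta_n\to\theta$ in $\Theta$,*
$$\limsup_{n\to\infty}\ n^{k/(2k+1)}\,\mathcal R_{\theta_n}(\hat g)\le\Gamma(\theta).$$

*(ii) For every neighbourhood $\mathcal N$ of $\theta$ in $\Theta$,*
$$\liminf_{n\to\infty}\ n^{k/(2k+1)}\inf_{\tilde g}\sup_{\theta'\in\mathcal N}\mathcal R_{\theta'}(\tilde g)\ge\Gamma(\theta).$$

**Corollary 4.3.** *The number $\Gamma^\star=\sup_\Theta\Gamma$ is positive and finite, and*
$$\lim_{n\to\infty}n^{k/(2k+1)}\inf_{\tilde g}\sup_{\theta\in\Theta}\mathcal R_\theta(\tilde g)=\lim_{n\to\infty}n^{k/(2k+1)}\sup_{\theta\in\Theta}\mathcal R_\theta(\hat g)=\Gamma^\star .$$

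The theorem also locates the hard models. By Proposition 2.1, $\Gamma(\theta)>0$ if and only if $p=1/2$, $|r|_k<R$ and $\mathbb P(X_0\notin\operatorname{supp}r)>0$. On any closed subset of $\Theta$ containing no such model, the excess risk of $\hat g$ is uniformly $o(n^{-k/(2k+1)})$.

**Example.** *Perturbations of Brownian motion* – Take $\sigma=1$, $X_0=0$, $k=1$, $\gamma=0$ and $\theta=(1/2,0,0)$. Then $\ell$ is Brownian local time, and
$$\Gamma(\theta)=\frac{\kappa_1(4R)^{1/3}}{\sqrt{8\pi}}\sup_{e\ge0,\ \int e\le1}\mathbb E\Big(\int\frac{e(x)^{1/3}\,\ell(x)}{(\mathbb E\ell(x))^{2/3}}\,\mathrm dx\Big)^{1/2}.$$
Here $\Upsilon(\rho)=1-2\rho/3-(1-\rho)\rho^{-1/2}\operatorname{artanh}\sqrt\rho$. Numerically, the maximum in (4.2) is reached near $\rho=0.46$, and $\kappa_1\approx0.29$.

## 5 Proofs

The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line.

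### 5.1 Proof of Proposition 2.1

The proposition follows from an anti-concentration lemma, which is also a key step for Theorem 4.2.

**Lemma 5.1.** *Let $I$ be a bounded open interval and $S$ a relatively closed subset of $I$. Let $a_n$ be continuous functions converging uniformly on $\bar I$. Let $\phi_n\in H^1(I)$ satisfy $\|\phi_n\|_J\to\infty$ for every open interval $J\subset I$ that meets $S$. Then, for any real numbers $z_n$, we have $|F(\phi_n,a_n\phi_n)-z_n|\to\infty$ in $P$-probability on the event that $X$ stays in $I$ and meets $S$.*

**Proof.** *Step 1: reduction.* Changing $\phi_n$ by $o(1)$ in $\mathbb L^2(I)$ changes $F(\phi_n,a_n\phi_n)$ by $o(1)$ in probability on this event. We may thus take $\phi_n$ smooth on $\bar I$.

The hitting time of $S$ is almost surely different from 1 on the event. Indeed $X_1$ has no atom, while at a positive hitting time the path is at one of the countably many endpoints of the components of $I\setminus S$.

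Let $\zeta$ be the exit time from $I$, and put $\Lambda_n(t)=\int_0^t\phi_n(X_u)(\mathrm dX_u-a_n(X_u)\mathrm du)$. By the strong Markov property and dominated convergence, it suffices to show that, for $x\in S$ and $t,b>0$,
$$\sup_zP_x\big(|\Lambda_n(t)-z|\le b,\ \zeta>t\big)\to0 .$$
By the inequality of Esseen (1968), the mass that a finite measure gives to an interval of length $2b$ is at most $cb$ times the integral over $[-1/b,1/b]$ of the modulus of its Fourier transform. The hypothesis is unchanged when $\phi_n$ is multiplied by a nonzero constant. So it is enough to prove that $E_x[\exp(\mathrm i\Lambda_n(t));\zeta>t]\to0$.

Put $h_n(y)=\exp(\mathrm i\int_x^y\phi_n)$ and $g_n=\sigma^2\phi_n'/2+a_n\phi_n$. By Itô's formula, this expectation equals $Q_t^nh_n(x)$, where $Q^n$ is the semigroup
$$Q_t^nh(y)=E_y\Big[\exp\Big(-\mathrm i\int_0^tg_n(X_u)\mathrm du\Big)h(X_t);\ \zeta>t\Big].$$
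Let $G_{n,\omega}=\int_0^\infty\exp(-(1+\mathrm i\omega)t)\,Q_t^n\,\mathrm dt$ be its resolvent. The function $\chi_n(\omega)=G_{n,\omega}^3h_n(x)$ is the Fourier transform of the continuous function $\frac12t^2\exp(-t)\,Q_t^nh_n(x)\mathbf 1_{t>0}$. By Fourier inversion, we need only $\int|\chi_n|\to0$. This follows from
$$\int|\chi_n|^{2/3}\,\mathrm d\omega\le c\qquad\text{and}\qquad\sup_\omega|\chi_n(\omega)|\to0 .\tag{5.1}$$

*Step 2: the first bound in (5.1).* The killed diffusion has symmetric transition densities $\mathsf p_t(y,z)$ with respect to the speed measure $2\sigma^{-2}\mathrm dz$, and its Green function $\int_0^\infty\mathsf p_t\,\mathrm dt$ is bounded (Itô and McKean, 1965, Section 4.11). The kernel of $Q_t^n$ is bounded in modulus by $\mathsf p_t$. With norms taken in $\mathbb L^2$ of the speed measure, Plancherel's identity gives, for every $y\in I$,
$$\int\|G_{n,\omega}(y,\cdot)\|^2\,\mathrm d\omega\le2\pi\int_0^\infty\mathsf p_{2t}(y,y)\,\mathrm dt\le c .$$
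Let $N_n(\omega)$ be the sum of $\|G_{n,\omega}(x,\cdot)\|$ and the Hilbert–Schmidt norm of $G_{n,\omega}$. Then $\int N_n^2\le c$ and $|\chi_n|\le cN_n^3$, which proves the bound.

*Step 3: the second assertion in (5.1).* Take any real sequence $\omega_n$, and let $f_{n,j}=G_{n,\omega_n}^jh_n$, so that $|f_{n,j}|\le1$. By the Feynman–Kac formula, for $j=1,2,3$ the function $f_{n,j}$ is $\mathscr C^2$, vanishes on $\partial I$, and solves
$$f_{n,j}''=(2\sigma^{-2}+\mathrm iW_n)f_{n,j}-2\sigma^{-2}f_{n,j-1},\qquad W_n=\phi_n'+2\sigma^{-2}(a_n\phi_n+\omega_n).\tag{5.2}$$
Since $W_n$ is real,
$$(|f_{n,j}|^2)''\ge2|f_{n,j}'|^2-4\sigma^{-2}\operatorname{Re}(f_{n,j-1}\bar f_{n,j}).\tag{5.3}$$
The left side has integral zero over $I$. Hence $f_{n,j}$ is bounded in $H^1(I)$ for $j=1,2,3$, and along a subsequence it converges uniformly to some $f_j$. We must show that $f_3(x)=0$ for any such subsequence. Suppose not, and let $J$ be the component of $\{|f_1|+|f_2|+|f_3|>0\}$ containing $x$.

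Near each point of $J$, one of the sequences $1/f_{n,j}$ is bounded in $H^1$. By (5.2), $W_nf_{n,j}$ is bounded in $H^{-1}$. Thus $W_n$ is bounded in $H^{-1}_{loc}(J)$. The functions $E_n(y)=\exp(2\int_x^ya_n\sigma^{-2})$ converge in $\mathscr C^1$, so
$$E_nW_n=(E_n\phi_n)'+2\omega_nE_n\sigma^{-2}$$
is bounded in $H^{-1}_{loc}(J)$ as well. Taking primitives, we find real numbers $c_n$ such that $\phi_n=u_n+v_n$, where $v_n$ is bounded in $\mathbb L^2_{loc}(J)$ and
$$u_n(y)=\frac1{E_n(y)}\Big(c_n-2\omega_n\int_x^yE_n\sigma^{-2}\Big).$$
Since $x\in S$, the sum $|c_n|+|\omega_n|$ tends to infinity. Along a subsequence, $u_n/(|c_n|+|\omega_n|)$ converges in $\mathscr C^1$ to a function with at most one zero. Integrating by parts away from that zero shows that $\exp(\mathrm i\int_x^\cdot u_n)\to0$ weakly. The functions $\exp(\mathrm i\int_x^\cdot v_n)$ are relatively compact for locally uniform convergence on $J$. Hence $f_{n,0}=h_n\to0$ weakly on $J$.

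Passing to the limit in (5.3), we see that $|f_1|^2$ is convex on $J$. It vanishes at both ends of $J$, so $f_1=0$ on $J$. The same argument now gives $f_2=0$ and then $f_3=0$ on $J$, a contradiction. □

**Proof of Proposition 2.1.** Apply the lemma with $\phi_n=nr$, $a_n=a$, $z_n=n\tau$ and $S=I\cap\operatorname{supp}r$, and let $I$ increase to $\mathbb R$. Almost surely, $F(r,ar)\ne\tau$ on the paths that meet $\operatorname{supp}r$. On the other paths, $F(r,ar)=0$. □

### 5.2 Proof of Proposition 3.1

Consider a class of rules of Vapnik–Chervonenkis dimension $D$. The expected error of an empirical minimizer based on $N$ observations exceeds the infimum over the class by at most $c\sqrt{D/(N+1)}$ (Devroye and Lugosi, 2001, Chapters 3 and 4).

Given the first subsample, $\mathscr G_j$ has dimension at most $D_j+1$. Apply the bound to the conditional law on $\Omega_j$, given the number $N_j$ of paths of the second subsample in $\Omega_j$. As $N_j$ is binomial, $\mathbb E(N_j+1)^{-1}\le A/(n\mu(\Omega_j))$. Multiplying by $\mu(\Omega_j)$ and summing over $j$ proves the first assertion. The second follows from Hoeffding's inequality and a union bound over at most $n^2$ rules. □

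### 5.3 Proof of Theorem 4.2 (i)

Three lemmas are needed. In the first one, $\|\cdot\|_{\mathbb L^2}$ and $\|\cdot\|_{\mathbb L^4}$ are taken under $\mu_0$ or $\mu_1$.

**Lemma 5.2.** *The following hold with constants that are uniform over $\Theta$.*

*(a) All moments of $X^*$ are bounded, $\|\ell(x)\|_{\mathbb L^4}\le c$, and $\|\ell(x)-\ell(y)\|_{\mathbb L^4}\le c(1+|x|)|x-y|^{1/2}$ for $|x-y|\le1$. In particular, $q_i$ is continuous, and the supremum of $\ell$ on a compact set is integrable.*

*(b) If $\phi$ vanishes outside $[-j,j]$, then $\|F(\phi,0)\|_{\mathbb L^2}+\|F(0,\phi)\|_{\mathbb L^2}\le cj^c\|\phi\|$.*

*(c) Let $\Pi$ be the orthogonal projection onto $\mathscr P_j(N)$. On the event $\{X^*<j\}$, the variables $F(r-\Pi r,0)$ and $F(0,ar-\Pi(ar))$ have $\mathbb L^2$ norms at most $cj^cN^{-k}$ and $cj^cN^{-s-1/2}$ respectively.*

*(d) If $\theta_n\to\theta$, then the laws $\mu_i$ converge in total variation and the functions $q_i$ converge uniformly.*

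**Proof.** (a) The moment bounds for $X^*$ follow from linear growth. Tanaka's formula
$$\tfrac12\ell(x)=(X_1-x)_+-(X_0-x)_+-\int_0^1\mathbf 1\{X_t>x\}\,\mathrm dX_t$$
and the Burkholder inequality give the bound on $\ell(x)$. In the difference of this formula at $x$ and $y$, the martingale part has bracket $\int_x^y\ell$ and the drift part is $\int_x^yb_i\sigma^{-2}\ell$. This gives the increment bound. Kolmogorov's criterion then controls the supremum.

(b) The martingale part has second moment $\int\phi^2q_i$. The terms $\int\phi b_i\sigma^{-2}\ell$ and $\int\phi\sigma^{-2}\ell$ are bounded by the Cauchy–Schwarz inequality.

(c) By (4.1), and because $H^s$ is an algebra for $s>1/2$, the norms of $r$ in $H^k(-j,j)$ and of $ar$ in $H^s(-j,j)$ are at most $cj^c$. The projection errors in $\mathbb L^2(-j,j)$ are thus at most $cj^cN^{-k}$ and $cj^cN^{-s}$. The first claim follows from (b). For the second, $\psi=ar-\Pi(ar)$ has mean zero on each interval of the partition. In $\int\psi\sigma^{-2}\ell$, we may therefore subtract from $\sigma^{-2}\ell$ its value at the left end of each interval. By (a), this gains a factor $N^{-1/2}$.

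(d) The Girsanov densities converge in $P$-probability, hence in $\mathbb L^1(P)$ by Scheffé's lemma. The convergence of $q_i$ follows from (a) and the Cauchy–Schwarz inequality. □

For an open set $O$, let $\Omega(O)$ be the event that $X$ stays in $O$.

**Lemma 5.3.** *Let $f_n,\psi_n\to0$ weakly in $\mathbb L^2_{loc}(O)$. Assume that $f_n^2\mathrm dx\to\mathsf U$, $\psi_n^2\mathrm dx\to\mathsf D$ and $f_n\psi_n\mathrm dx\to0$ vaguely on $O$. Then, on $\Omega(O)$ and under any law equivalent to $P$, the pair $(F(f_n,0),F(\psi_n,0))$ converges stably to $(G_1,G_2)$. Given $X$, these are independent centred Gaussian variables with variances $\int\ell\,\mathrm d\mathsf U$ and $\int\ell\,\mathrm d\mathsf D$.*

**Proof.** Multiplying by continuous cutoff functions, we may assume that all functions are supported in one compact subset of $O$. Under $P$, the filtration is generated by $X_0$ and $B$. In this setting, Theorem 2.1 of Jacod (1997) states the following. Suppose that continuous square-integrable vector martingales, null at 0, have brackets converging in probability at each time to a continuous process, and brackets with $B$ tending to zero. Then they converge stably to a conditionally centred Gaussian martingale with the limiting bracket.

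Here the brackets are $\int f_n^2\ell_t$, $\int\psi_n^2\ell_t$ and $\int f_n\psi_n\ell_t$. The brackets with $B$ are $\int f_n\ell_t/\sigma$ and $\int\psi_n\ell_t/\sigma$. They all converge as required, because $\ell_t$ is continuous. Finally, stable convergence is preserved by an equivalent change of measure. □

Now fix $A$ and a sequence $\theta_n\to\theta$, with coefficients $a_n,r_n$, threshold $\tau_n$ and path law $\mu^n$. On $I$, let $\phi_n=r_n/\delta$, let $\hat\phi_n$ be its orthogonal projection onto $\mathscr V$, and put $\psi_n=\phi_n-\hat\phi_n$. Since $\mathscr V$ is a direct sum over the cells,
$$\int_C\psi_n=\int_C\hat\phi_n\psi_n=0\quad\text{for every cell }C.\tag{5.4}$$
A bar over a function denotes its cell averages. We write $\nu_A=\nu A/(A-1)$, with $\nu$ computed at $\theta$.

**Lemma 5.4.** *(a) There are events $\mathcal G_n$, of probability $1-o(\delta)$, such that the variables $\mathbf 1_{\mathcal G_n}\|\psi_n\|$ are uniformly integrable.*

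*(b) Let $\rho\in\,]0,1]$ and $\omega>0$ be rational. Then*
$$\|\psi_n\|_C^2\le(1-\rho)\|\phi_n-\bar\phi_n\|_C^2+\rho\omega^{-2k}\|r_n^{(k)}\|_C^2+\frac{\omega\Upsilon(\rho)}\pi\int_C\nu_A+\Xi_C,\tag{5.5}$$
*where $\Xi_C\ge0$, and $\sum_{C\subset J}\Xi_C\to0$ in probability for every interval $J\subset I$ on which $(1-\rho)\|\phi_n\|_J^2$ stays bounded.*

**Proof.** In this proof, $N=\lceil\sqrt n\rceil$, and $p_i,q_i,b_i$ refer to $\theta_n$.

*Expansion of the pilot.* The denominator $S_{i,\Delta}$ of $\tilde\beta_i$ has mean $n_1p_i\int_\Delta q_i\ge cn/N$ and variance at most $cn/N^2$. Hence $\varepsilon_n=\max_{i,\Delta}|S_{i,\Delta}/\mathbb ES_{i,\Delta}-1|$ satisfies $\mathbb E\varepsilon_n^2\le cN/n$. The event $\mathcal G_n=\{\varepsilon_n\le1/2\}$ thus has probability $1-o(\delta)$.

On $\mathcal G_n$, the drift part of $\tilde\beta_i$ is a weighted average of $\beta_i=b_i/\sigma^2$ over each bin. With $s'=\min(s,1)$, Morrey's inequality gives $\sum_\Delta|\Delta|\operatorname{osc}_\Delta(\beta_i)^2\le cN^{-2s'}$. In the martingale part, replace $S_{i,\Delta}$ by its mean. The resulting function has expected squared norm at most $cN/n$, and the relative change is at most $2\varepsilon_n$. Therefore
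$$\tilde r=r_n+\xi+\xi',\qquad\mathbb E\,\mathbf 1_{\mathcal G_n}\|\xi'\|\le c(N^{-s'}+N/n)=o(\delta),$$
where we used $s>2/3$ when $k=1$. Here $\xi$ is the average of $n_1$ independent copies of the centred function
$$\chi=(2Y-1)\sum_\Delta\frac{\int_0^1(\mathbf 1_\Delta\sigma)(X_t)\,\mathrm dB_t}{p_Y\int_\Delta q_Y}\ \mathbf 1_\Delta .$$
The stochastic integrals are uncorrelated given $Y$, and their fourth moments are at most $cN^{-2}$. By Lemma 5.2 (d), it follows that, uniformly in $f$,
$$\mathbb E\langle\chi,f\rangle^2=\sum_{i,\Delta}\frac{(\int_\Delta f)^2}{p_i\int_\Delta q_i}\le(1+o(1))\int f^2\nu,\qquad\mathbb E\|\chi\|^4\le cN^2 .\tag{5.6}$$

*Filtering.* Write $T_C=T_C^{\rho,\omega}$. This is a contraction of rank at most $cm$, and $T_C\tilde r\in\mathscr V$ for large $n$. Thus
$$\delta\|\psi_n\|_C\le\|u-T_C\xi-T_C\xi'\|_C,\qquad\text{where }u=r_n-\bar r_n-T_Cr_n\text{ on }C.$$
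Since $(1-\lambda_\rho(x))^2\le1-\rho+\rho x^{2k}$, the quantity $\delta^{-2}\|u\|_C^2$ is at most the sum of the first two terms in (5.5). By (3.1) and (5.6), uniformly in $C$,
$$\mathbb E\|T_C\xi\|^2\le(1+o(1))\,\delta^2\,\frac{\omega\Upsilon(\rho)}\pi\int_C\nu_A .$$
If $\chi'$ is an independent copy of $\chi$, then (5.6) also gives
$$\operatorname{Var}\|T_C\xi\|^2\le\frac{\mathbb E\|\chi\|^4}{n_1^3}+\frac{2\,\mathbb E\langle T_C\chi,T_C\chi'\rangle^2}{n_1^2}\le\frac{c\delta^4}m,\qquad\mathbb E\langle u,T_C\xi\rangle^2\le\frac{c\delta^2\|u\|_C^2}m .$$
There are $2AM=o(\sqrt m)$ cells, and $\sum_{C\subset J}\|u\|_C^2\le c\delta^2$. Expanding the square and summing over $C\subset J$ proves (b).

For (a), take $\rho=\omega=1$. On $\mathcal G_n$, the norm $\|\psi_n\|$ is at most a constant, plus a variable bounded in $\mathbb L^2$, plus a variable tending to zero in $\mathbb L^1$. □

**Proof of Theorem 4.2 (i).** *Step 1: reduction to $\Omega_A$.* For $j>A$, consider the element of $\mathscr G_j$ given by the projections of $r_n$ and $a_nr_n$ and by the threshold $\tau_n$. By (1.1), (2.1) and Lemma 5.2 (c), it satisfies $\mathcal E_j\le cj^c\delta\,\mu^n(\Omega_j)^{1/2}$. The estimation term in Proposition 3.1 obeys the same bound, with $c$ independent of $A$. As $\mu^n(\Omega_j)$ decays faster than any power of $j$, the indices $j>A$ contribute at most $c\delta/A$. The estimation term for $j=A$ is $o(\delta)$, because $D_A=o(m)$.

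Put $\mathcal A_n=\delta^{-1}\inf_{g\in\mathscr G_A}\mathcal E_A(g)$. We shall prove that
$$\limsup_n\mathbb E\mathcal A_n\le\Big(\frac A{A-1}\Big)^{k/(2k+1)}\Gamma(\theta).\tag{5.7}$$
The theorem then follows from the last assertion of Proposition 3.1, by letting $n\to\infty$ and then $A\to\infty$.

*Step 2: subsequences.* Take a subsequence along which the upper limit in (5.7) is a limit. We may assume that $\tau_n/\delta$ converges in $[-\infty,\infty]$. We may also assume that $\|\phi_n\|_J$ converges in $[0,\infty]$ for every open interval $J\subset I$ with rational ends. Let $O$ be the union of those $J$ for which the limit is finite, and let $S=I\setminus O$. Then $r=0$ on $O$, and $S$ satisfies the hypothesis of Lemma 5.1.

Realize all samples on one probability space. Along a further subsequence, the convergence in Lemma 5.4 (b) holds almost surely for all rational $\rho,\omega$ and all the intervals composing $O$, and also for $\rho=\omega=1$ and $J=I$.

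By Lemma 5.2, $\mathcal A_n\le\min(c+c\|\psi_n\|,1/\delta)$. In view of Lemma 5.4 (a), it suffices to bound $\limsup\mathcal A_n$ almost surely by the right side of (5.7). We therefore fix a realization of the first subsamples for which these convergences hold, and a subsequence along which $\mathcal A_n$ tends to its upper limit.

The sequence $\psi_n$ is now bounded in $\mathbb L^2(I)$, and it tends weakly to zero by (5.4). Extracting once more, we have $\phi_n\to\phi$ weakly in $\mathbb L^2_{loc}(O)$ and, vaguely on $O$,
$$(\hat\phi_n-\phi)^2\mathrm dx\to\mathsf U,\qquad\psi_n^2\,\mathrm dx\to\mathsf D,\qquad(r_n^{(k)})^2\mathrm dx\to\mathsf E .$$
Since the cells shrink, (5.4) gives $(\hat\phi_n-\phi)\psi_n\mathrm dx\to0$. Hence $(\phi_n-\phi)^2\mathrm dx\to\mathsf U+\mathsf D$.

*Step 3: the limiting risk.* Let $v_n$ be the projection of $a_nr_n$ onto $\mathscr P_A(\lceil m/M\rceil)$. On $\Omega_A$, put
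$$x_n=\frac{F(r_n,a_nr_n)-\tau_n}\delta,\qquad y_n=\frac{F(\delta\hat\phi_n,v_n)-\tau_n}\delta .$$
Since $s+1/2>k$, Lemma 5.2 shows that $x_n-y_n=F(\psi_n,0)+o(1)$ in $\mathbb L^2(\mu^n)$, and that this difference is bounded in $\mathbb L^2(\mu^n)$.

All the rules $\mathbf 1\{y_n>z\}$ belong to $\mathscr G_A$. Averaging over $z\in[-\varepsilon,\varepsilon]$ and using (2.1), we get
$$\mathcal A_n\le\frac14\int_{\Omega_A}\Psi_\varepsilon(x_n,y_n)\,\mathrm d\mu^n,\qquad\Psi_\varepsilon(x,y)=|x|-x\max\big(-1,\min(1,y/\varepsilon)\big).$$
The function $\Psi_\varepsilon$ is continuous, and
$$0\le\Psi_\varepsilon(x,y)\le2|x|\,\mathbf 1\{|x|\le|x-y|+\varepsilon\}.\tag{5.8}$$
The integrands are thus bounded in $\mathbb L^2(\mu^n)$. We may truncate them at a large level and then, by Lemma 5.2 (d), replace $\mu^n$ by $\mu$.

On the paths that meet $S$, Lemma 5.1 gives $|x_n|\to\infty$ in probability. By (5.8), these paths contribute nothing in the limit.

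On $\Omega(O)$, we have $\int a_n\phi_n\sigma^{-2}\ell\to\int a\phi\sigma^{-2}\ell$, so that
$$x_n=F(\phi,a\phi)-\tau_n/\delta+F(\hat\phi_n-\phi,0)+F(\psi_n,0)+o(1).$$
If $|\tau_n|/\delta\to\infty$, these paths contribute nothing either, and we are done. Otherwise $p=1/2$, and hence $\Omega(O)\subset\mathcal T$. By Lemma 5.3, $(x_n,y_n)$ then converges stably on $\Omega(O)$ to $(Z+G_1+G_2,Z+G_1)$, where $Z$ is a function of $X$.

Let $n\to\infty$ and then $\varepsilon\to0$, using the domination (5.8). As $G_2$ is centred given $(X,G_1)$, we obtain
$$\lim\mathcal A_n\le\tfrac14\,\mathbb E_\theta\,\mathbf 1_{\Omega(O)}\big(|Z+G_1+G_2|-|Z+G_1|\big).$$
For a standard normal $G$, the derivative of $v\mapsto\mathbb E|z+\sqrt vG|$ is the $\mathcal N(0,v)$ density at $z$, which is at most $(2\pi v)^{-1/2}$. Consequently,
$$\lim\mathcal A_n\le\frac1{\sqrt{8\pi}}\,\mathbb E_\theta\,\mathbf 1_{\Omega(O)}\Big[\Big(\int\ell\,\mathrm d(\mathsf U+\mathsf D)\Big)^{1/2}-\Big(\int\ell\,\mathrm d\mathsf U\Big)^{1/2}\Big].\tag{5.9}$$

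*Step 4: pointwise optimization.* We have $\|\phi_n-\bar\phi_n\|_C\le\|\phi_n-\phi\|_C+\|\phi-\bar\phi\|_C$, and $\bar\phi\to\phi$ in $\mathbb L^2_{loc}(O)$. So (5.5) yields, for all rational $\rho,\omega$, the following inequality between measures on $O$:
$$\mathsf D\le(1-\rho)(\mathsf U+\mathsf D)+\rho\omega^{-2k}\mathsf E+\pi^{-1}\omega\Upsilon(\rho)\nu_A\,\mathrm dx .$$
Taking $\rho=1$ and $\omega\to\infty$ on Lebesgue-null sets shows that $\mathsf D$ is absolutely continuous.

Let $U$, $V$ and $e$ be the densities of the absolutely continuous parts of $\mathsf U$, $\mathsf U+\mathsf D$ and $\mathsf E$. Almost everywhere, for all rational and hence all real $\rho,\omega$ in their ranges,
$$\rho V-U\le\rho\omega^{-2k}e+\pi^{-1}\omega\Upsilon(\rho)\nu_A .$$
Minimizing over $\omega$ and dividing by $\rho$, we find
$$V-\frac U\rho\le(2k+1)\Big(\frac{\Upsilon(\rho)}{2k\pi\rho}\Big)^{2k/(2k+1)}(e\nu_A^{2k})^{1/(2k+1)}.$$
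Where $U=0$, letting $\rho\to0$ gives $V=0$. Elsewhere, choose $\rho=\sqrt{U/V}$ and multiply by $1-\rho$. In both cases,
$$(\sqrt V-\sqrt U)^2\le\kappa_k^2\,(e\nu_A^{2k})^{1/(2k+1)}.$$

Removing the singular part of $\mathsf U$ can only increase the bracket in (5.9). By the triangle inequality in $\mathbb L^2(\ell\,\mathrm dx)$, this bracket is therefore at most
$$\Big(\int(\sqrt V-\sqrt U)^2\ell\Big)^{1/2}\le\kappa_k\Big(\int(e\nu_A^{2k})^{1/(2k+1)}\ell\Big)^{1/2}.$$

It remains to check that $e$, extended by zero, is admissible in (4.3). Let $0\le f\le1$ be continuous with compact support in $O$. By weak lower semicontinuity, and since $r=0$ on $O$,
$$\int few\le R^2-\liminf_n\int(1-f)(r_n^{(k)})^2w\le R^2-|r|_k^2 .$$
Letting $f$ increase to $\mathbf 1_O$ completes the proof of (5.7). □

### 5.4 Proof of Theorem 4.2 (ii)

We may assume that $\mathcal N$ is open and that $\Gamma(\theta)>0$. Then $p=1/2$, $|r|_k<R$, and $\mathcal T=\Omega(O)$ with $O=\mathbb R\setminus\operatorname{supp}r$.

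By Lemma 5.2 (d) and Fatou's lemma, $\liminf_{b\uparrow1}\Gamma(1/2,ba,r)\ge\Gamma(\theta)$. We may thus assume that $a$ satisfies its two bounds in (4.1) with an extra factor $b<1$. By density and Fatou's lemma, the supremum in (4.3) may be restricted to continuous $e$ with compact support in $O$ and $\int ew<R^2-|r|_k^2$. Fix such an $e$, and fix $\varepsilon>0$.

*Step 1: the prior.* Cut the line into closed cells $C$ of a small fixed length $h$. Keep the finitely many cells on which $e_C=\min_Ce$ is positive. For $h$ small enough,
$$\sum_Che_C\max_Cw<R^2-|r|_k^2 .\tag{5.10}$$
Let $\nu_C$ and $z_C$ be the values at the centre of $C$ of $\nu$ and of $\sigma^2(q_0-q_1)/(2q_0+2q_1)$. With the notation of Remark 4.1, put
$$\omega_C=\Big(\frac{\pi e_C}{\nu_CE_0}\Big)^{1/(2k+1)},\qquad v_C=\frac{\nu_C\omega_C}\pi .$$
By (4.4),
$$(\sqrt{V_0}-\sqrt{U_0})^2\,v_C=\kappa_k^2\,(e_C\nu_C^{2k})^{1/(2k+1)}.\tag{5.11}$$

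In this subsection, $\varphi_{C,j}$ and $d_j$ refer to the domain $H_0^k(C)$. Let $\zeta_{C,j}$ be i.i.d. with mean zero, variance one, and a compactly supported $\mathscr C^1$ density whose Fisher information is at most $1+\varepsilon$. Such a density is obtained by smoothly truncating and rescaling the normal one. Define
$$\alpha_{C,j}=\alpha\Big(\frac{d_j}{h\omega_Cm}\Big),\qquad u=\sum_{C,j}\sqrt{\frac{\nu_C\alpha_{C,j}}n}\ \zeta_{C,j}\,\varphi_{C,j},\qquad\theta_u=\Big(\frac12,\ a+\sum_Cz_Cu\mathbf 1_C,\ r+u\Big).$$
Both $\delta^{-2}\|u\|_C^2$ and $\|u^{(k)}\|_C^2$ are sums of $O(m)$ independent terms bounded by $c/m$. By (3.1), their means tend to $hv_CV_0$ and $he_C$ respectively.

In particular, $\|u\|\le c\delta$ and $\|u^{(k)}\|\le c$ for every draw. By interpolation, $u\mathbf 1_C\to0$ in $H^s(\mathbb R)$ and in supremum norm, uniformly over the draws. For large $n$, the model $\theta_u$ thus satisfies (4.1), except possibly for a larger value of $R$. So Lemma 5.2 applies to it, and $\theta_u\to\theta$ uniformly.

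Since $|r+u|_k^2=|r|_k^2+|u|_k^2$, Hoeffding's inequality and (5.10) give $\mathbb P(\theta_u\notin\mathcal N)\le\exp(-cm)=o(\delta)$. It is therefore enough to bound $\mathbb E\,\mathcal R_{\theta_u}(\tilde g)$ from below.

*Step 2: the posterior mean.* Let $\hat u$ be the conditional mean of $u$ given the learning sample. The log-likelihood is quadratic in the coefficient $\langle u,\varphi_{C,j}\rangle$, and the score is a centred stochastic integral. The Fisher information of one observation is
$$\frac12\sum_{i=0,1}\int_C\Big(\frac{z_C}{\sigma^2}+i-\frac12\Big)^2\varphi_{C,j}^2\,q_i^u,$$
where $q_i^u$ is computed at $\theta_u$. At the centre of $C$, our choice of $z_C$ gives
$$\frac12\sum_i\Big(\frac{z_C}{\sigma^2}+i-\frac12\Big)^2q_i=\frac{q_0q_1}{2(q_0+q_1)}=\frac1{\nu_C}.$$
For small $h$ and large $n$, the information is thus at most $(1+\varepsilon)/\nu_C$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk from below by the inverse of the sum of the prior information and the average sample information. Applied to each coefficient with $\alpha_{C,j}>0$, given the others, it yields
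$$\mathbb E\langle u-\hat u,\varphi_{C,j}\rangle^2\ge\frac{\nu_C}{(1+\varepsilon)n}\,\frac{\alpha_{C,j}}{1+\alpha_{C,j}} .$$
Now $\mathbb E\|\hat u\|_C^2=\mathbb E\|u\|_C^2-\mathbb E\|u-\hat u\|_C^2$, and $\int_0^1\alpha/(1+\alpha)=V_0-U_0$. Hence
$$\limsup_n\delta^{-2}\,\mathbb E\|\hat u\|_C^2\le hv_C(U_0+\varepsilon V_0).\tag{5.12}$$

*Step 3: linearization.* Write $Z(u)=F(u,au)$, which is linear in $u$. Let $\mu^u$ and $\eta_u$ correspond to $\theta_u$. On $\mathcal T$, the log-likelihood ratio of $\theta_u$ is $Z(u)-\sum_Cz_C\int_Cu^2\sigma^{-2}\ell$. In $\mathbb L^2(\mu+\mu^u)$, the first term is $O(\delta)$ and the second is $O(\delta^2)$.

Use $|\tanh y-y|\le y^2$ and the convergence of $\mu^u$ to $\mu$ in total variation. Uniformly in $u$ and in the rule $g$, the excess risk (1.1) under $\theta_u$ is at least
$$\frac12\int_{\mathcal T}\big(|2\eta_u-1|-(2g-1)(2\eta_u-1)\big)\mathrm d\mu^u=\frac14\int_{\mathcal T}\big(|Z(u)|-(2g-1)Z(u)\big)\mathrm d\mu+o(\delta).$$
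Conditioning on the learning sample, we obtain, uniformly in $\tilde g$,
$$\mathbb E\,\mathcal R_{\theta_u}(\tilde g)\ge\frac14\,\mathbb E\int_{\mathcal T}\big(|Z(u)|-|Z(\hat u)|\big)\,\mathrm d\mu-o(\delta).\tag{5.13}$$

*Step 4: conclusion.* Let $f_n$ be deterministic functions, supported in a fixed compact set and tending weakly to zero in $\mathbb L^2$. Then
$$\int_{\mathcal T}\Big[\,|Z(f_n)|-\Big(\frac2\pi\int f_n^2\ell\Big)^{1/2}\Big]\mathrm d\mu\to0 .\tag{5.14}$$
Indeed, every subsequence has a further one along which $f_n^2\mathrm dx$ converges. Lemma 5.3 then applies, the term $F(0,af_n)$ tends to zero, and Lemma 5.2 provides uniform integrability.

The random functions $u/\delta$ and $\hat u/\delta$ are bounded in norm. For each $f\in\mathbb L^2$,
$$\mathbb E\langle\hat u/\delta,f\rangle^2\le\mathbb E\langle u/\delta,f\rangle^2\le c\|f\|^2/m .$$
Every subsequence thus has a further one along which both tend weakly to zero almost surely. By dominated convergence, (5.14) holds in expectation for both.

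We insert this in (5.13). For $u$, we use the convergence in probability of $\delta^{-2}\|u\|_C^2$. For $\hat u$, we use Jensen's inequality and (5.12). The lower limit in (ii) is then at least
$$\frac1{\sqrt{8\pi}}\int_{\mathcal T}\Big[\Big(V_0\sum_Chv_C\min_C\ell\Big)^{1/2}-\Big((U_0+\varepsilon V_0)\sum_Chv_C\max_C\ell\Big)^{1/2}\Big]\mathrm d\mu .$$
Let $h\to0$, which is justified by Lemma 5.2 (a), and then $\varepsilon\to0$. By (5.11), this expression tends to
$$\frac{\kappa_k}{\sqrt{8\pi}}\int_{\mathcal T}\Big(\int(e\nu^{2k})^{1/(2k+1)}\ell\,\mathrm dx\Big)^{1/2}\mathrm d\mu .$$
Taking the supremum over $e$ ends the proof. □

### 5.5 Proof of Corollary 4.3

The upper bound follows from Theorem 4.2 (i) and the compactness of $\Theta$. The lower bound is (ii) with $\mathcal N=\Theta$. Also, $\Gamma^\star\ge\Gamma(1/2,0,0)>0$.

To prove finiteness, take $p=1/2$ and let $q=\min(q_0,q_1)$. The laws $\mu_0$ and $\mu_1$ agree on $\mathcal T$, so $\mathbb E\,\mathbf 1_{\mathcal T}\ell\le q$, while $\nu\le4/q$. The inequalities of Jensen and Hölder give
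$$\Gamma(\theta)\le\frac{\kappa_k}{\sqrt{8\pi}}\,R^{1/(2k+1)}\Big(4\int(q/w)^{1/(2k)}\Big)^{k/(2k+1)}.$$
By Lemma 5.2 (a), $q(x)\le c\,\mu_0(X^*\ge|x|)^{1/2}$. This decays faster than any power of $|x|$, uniformly over $\Theta$. □

## 6 Appendix: proof of equality (4.4)

Write $\lambda=\lambda_\rho$. On $[0,1]$ we have $(1-\lambda)^2=1-\rho+\rho x^{2k}$. Multiply this by $\alpha$ and integrate. Since $\int_0^1\lambda=V_0-U_0$, we get
$$U_0=\rho V_0-\rho E_0-\Upsilon(\rho).$$
Next, $\partial_x\lambda=-k\rho x^{2k-1}/(1-\lambda)$ and $\partial_\rho\lambda=(1-x^{2k})/(2-2\lambda)$. An integration by parts and a differentiation under the integral sign give
$$\Upsilon(\rho)=2k\rho E_0,\qquad\Upsilon'(\rho)=V_0-E_0 .$$
The first-order condition in (4.2) is
$$\frac{2k}{2k+1}\Big(\frac{\Upsilon'(\rho)}{\Upsilon(\rho)}-\frac1\rho\Big)=\frac1{1-\rho},$$
that is, $(1-\rho)V_0=(2k+1)E_0$. Hence $U_0=\rho V_0-(2k+1)\rho E_0=\rho^2V_0$, and
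$$(\sqrt{V_0}-\sqrt{U_0})^2=(2k+1)(1-\rho)E_0 .$$
Since $\kappa_k^2=(2k+1)(1-\rho)(E_0/\pi)^{2k/(2k+1)}$, this is (4.4). □
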